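# Learning Consumer Fatigue When Many Consumers Are Signaled at Once

Claude

*Autonomous unpublished manuscript*

Abstract—**An aggregator signals $K$ of $N$ consumers in each of $T$ rounds. Each consumer's mean response decays, without recovery, along an unknown curve from a known class, and is observed in Gaussian noise. We show that the cost of learning is set by how well one consumer's future can be forecast. For every class closed under scaling we define a forecasting complexity $\Gamma(T)$, and prove that sublinear regret is achievable for all $N$ and $K$ if and only if $\Gamma(T)=o(T)$. When $K/N\le 2/3$ is fixed, $\Gamma(T)$ is the minimax regret per consumer at the worst horizon up to $T$, within logarithmic factors and an additive $O(1+T/K)$. For fixed $2\le K\le 2N/3$, regret grows like $\sqrt T$ for power-law fatigue and $T^{2/3}$ for exponential fatigue, up to logarithms, and is $\Theta(T/\log T)$ for arbitrary mixtures of exponentials.**

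## I. Introduction

A demand response event calls on many consumers at once, and consumers who are called often respond less. Kalathil and Rajagopal [1] modeled this as a bandit problem. Their learning guarantee covers one signal per round and the known discount $1/k$ on a consumer's $k$th response. An aggregator, however, sends many signals per round and does not know how quickly each consumer tires.

These two difficulties interact. With one signal per round, a consumer who is skipped today can be called more often later. With several, the most durable consumers should be called in *every* round, so a skipped call is lost for good. The aggregator must recognize these consumers before their durability has shown itself.

This paper determines the cost of that requirement. Theorem 1 reduces the interactive $N$-consumer problem, for an arbitrary scale-closed class of curves, to a testing problem about one consumer. Corollary 1 identifies exactly which classes are learnable. Theorem 2 gives the rates in Table I. One scheduling algorithm, supplied with a suitable forecaster, attains all the upper bounds.

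TABLE I. MINIMAX REGRET PER CONSUMER, FOR LARGE LOAD $H=KT/N\ge\log^2T$

| Unknown fatigue curves | $K=1$, from [4] | $2\le K\le 2N/3$, this paper |
|---|---|---|
| Mixtures of $d$ power laws | $\tilde O(\sqrt H)$ | $\tilde\Theta(\sqrt H)$ |
| Mixtures of $d$ exponentials | $\tilde O(\sqrt H)$ | $\tilde\Theta(H^{1-1/(4d-1)})$ |
| All mixtures of exponentials | $\tilde O(\sqrt H)$ | $\Theta(H/\log H)$ |
| All convex curves | $\tilde O(\sqrt H)$ | $\Theta(H)$ |

Related work: For $K=1$ our model is the rested rotting bandit [2], [3]. The closest result is that of Seznec et al. [4], who obtain regret $\tilde O(\sqrt{NT}+N)$ for arbitrary nonincreasing curves. Thus every class is learnable when $K=1$. Linear lower bounds are known when rested and restless decay are mixed [5], or when arms wear each other out [6]. Multiple plays have been studied for recovering rewards [7], habituation with known dynamics [8], and rising rewards [9]. Optimistic extrapolation is used for rising bandits in [10], and learnability of stationary bandit classes is characterized in [11]. We know of no published characterization, or matching rates, for rested fatigue classes with $K\ge2$.

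Our proofs borrow several ideas. Re-solving a plan and randomizing in proportion to it comes from revenue management [12]. Charging regret to repairs of an offline solution is the compensated coupling of [13]. Building estimators from tests follows [14]. Lemma 1 uses Gaussian smoothing as in [15]; see [16] for other amplification results for Gaussian tests. The $H/\log H$ rate uses polynomial approximation and moment matching, as in support-size estimation [17].

## II. Preliminaries and Problem Formulation

A *curve* is a nonincreasing function $r:\{1,2,\ldots\}\to[0,1]$. A *fatigue class* $\mathcal F$ is a nonempty set of curves such that $\mu r\in\mathcal F$ whenever $r\in\mathcal F$ and $0\le\mu\le1$. This expresses the form $r_i=\mu_if_i$ of [1], with $\mu_i$ unknown. In particular, $0\in\mathcal F$.

Consumer $i$ has an unknown curve $r_i\in\mathcal F$. Her response to her $k$th signal is

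$$Y_{i,k}=r_i(k)+\xi_{i,k},$$

where the $\xi_{i,k}$ are independent standard Gaussians. Unlike in [1], the noise is not discounted. It represents metering and baseline error.

In each round the aggregator selects $K$ distinct consumers and observes their responses. It knows $N,K,T,\mathcal F$ and may randomize. If consumer $i$ receives $z_i$ signals in total, the mean savings are

$$J(z)=\sum_{i=1}^N\sum_{k=1}^{z_i}r_i(k).$$

Suppose that $h$ rounds remain and consumer $i$ has received $n_i$ signals. A *plan* for this state is an integer vector $z$ with

$$n_i\le z_i\le n_i+h,\qquad \sum_i z_i=KT. \tag{1}$$

Let $J^*$ be the largest value of a plan for the initial state. The regret of a policy is $J^*-\mathbb E[J(\text{final counts})]$. Write $R(N,K,T)$ for its minimax value over $r_1,\ldots,r_N\in\mathcal F$, and let $H=KT/N$. Logarithms are natural. The positive constants $c,C$ are universal unless stated otherwise.

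## III. Scheduling with Complete Information

### A. The Cost of a Skipped Call

Section III-C of [1] asserts that selecting the $K$ largest current means is optimal. This is not so. Take $K=2$, $T=3$ and $r_i(k)=\mu_i/k$ with $\mu=(0.9,0.5,0.5,0.5)$. Greedy selection skips consumer 1 in round 2 and earns $3.10$. Calling her in every round and each other consumer once earns $3.15$. Our lower bounds exploit this effect.

**Proposition 1.** *Let $u<v$. Suppose that each consumer in a set $S$ has $r_i(T)\ge v$, and that at most $(K-|S|)T$ pairs $(i,k)$ with $i\notin S$ have $r_i(k)>u$. Then every initial plan $z$ satisfies*

$$J^*-J(z)\ge(v-u)\sum_{i\in S}(T-z_i).$$

*Proof.* Let $X=\sum_{i\in S}(T-z_i)$. Consumers outside $S$ receive $(K-|S|)T+X$ signals, so at least $X$ of these earn at most $u$. By monotonicity they can be removed from the ends of those consumers' sequences. Reassign them to $S$, where each earns at least $v$. □

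### B. Proportional Selection

We use dependent rounding [18]: for $q\in[0,1]^N$ with sum $K$, one can sample a $K$-element set $A$ such that $\mathbb P(i\in A)=q_i$ and the indicators $1\{i\in A\}$ have pairwise nonpositive covariances.

**Algorithm 1** Proportional Selection

> Input: a plan $b$ for the state $(n,h)$, with $h\ge1$.
> 1. Set $q_i=(b_i-n_i)/h$.
> 2. Sample $A$ by dependent rounding and signal its members.

Consumers with $q_i=1$ are selected, and those with $q_i=0$ are not. Hence $b$ remains a plan, and repeating Algorithm 1 on an optimal plan earns $J^*$. The next result shows that following $b$ for one round does little damage to *any other* plan.

**Proposition 2.** *Let $z$ and $b$ be plans for the same state, and run Algorithm 1 on $b$. There is a random plan $z'$ for the next state, with each $z_i'$ between $z_i$ and $b_i$, such that $m_i=|z_i'-z_i|$ satisfies*

$$\mathbb E[m_i]\le\frac{2|b_i-z_i|}{h},\qquad \mathbb E[m_i(m_i-1)]\le3q_i\ \text{ if }b_i>z_i. \tag{2}$$

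*Proof.* The plans have equal sums. So there is a bipartite multigraph between $\{i:z_i>b_i\}$ and $\{i:z_i<b_i\}$ in which $i$ has degree $|b_i-z_i|$. Fix one before sampling $A$.

Call $i$ *forced* if $z_i=n_i+h$ and $i\notin A$, or if $z_i=n_i$ and $i\in A$. When $z_i$ has either extreme value, $i$ is forced with probability $|b_i-z_i|/h$. Each forced vertex independently marks a uniformly chosen incident edge. Along each marked edge, move one unit of $z$ toward $b$, and call the result $z'$.

Each $z_i'$ lies between $z_i$ and $b_i$, and the sum is unchanged. The plan $b$ satisfies (1) at the next state. The coordinate $z_i$ violates it only if $i$ is forced, and then by one unit. Every forced coordinate moves toward $b_i$, so $z'$ is a plan.

A given endpoint marks a given edge with probability at most $1/h$. This proves the first bound.

Now let $b_i>z_i$, and let $m'$ count the edges at $i$ marked by their other endpoints. Those endpoints can be forced only by not being selected. Two distinct edges are both counted with probability zero if they share the other endpoint, and at most $1/h^2$ otherwise, by nonpositive covariance. Since $b_i-z_i\le hq_i$, we get $\mathbb E[m']\le q_i$ and $\mathbb E[m'(m'-1)]\le q_i^2$. Finally, $m_i\le m'+1$ gives $m_i(m_i-1)\le m'(m'-1)+2m'$. □

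## IV. Learning Algorithm

### A. From Forecasts to Schedules

A *forecaster* maps a consumer's first $n$ responses to values $U_n(k)\in[0,1]$, $n<k\le T$, that are nonincreasing in $k$.

**Algorithm 2** Optimistic Proportional Selection

> In each round, with state $(n,h)$:
> 1. Compute each consumer's forecasts for $n_i<k\le n_i+h$.
> 2. Take the $Kh$ largest forecasts, breaking ties toward smaller $k$. They define a plan $b$.
> 3. Run Algorithm 1 on $b$ and record the responses.

**Proposition 3.** *Suppose that for each $r\in\mathcal F$, with probability at least $1-\delta_0$, the following hold for all $0\le n<b\le T$:*

$$U_n(b)\ge r(b),\qquad \sum_{k=n+1}^b\big(U_n(b)-r(k)\big)^+\le(b-n)w(n,b)+W. \tag{3}$$

*Here $W\ge0$, and $w\ge0$ is nondecreasing in $b$. Let $\Phi$ be concave and nondecreasing, with $\sum_{n=0}^{L-1}w(n,L)\le\Phi(L)$ for $1\le L\le T$. Then Algorithm 2 has regret at most*

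$$N\Big[3+2T\delta_0+4\Phi(7H+1)+4\sum_{k=1}^T\min\{1,W/k\}\Big]. \tag{4}$$

*Proof.* Start with an optimal plan $z^1$. Obtain $z^{t+1}$ from $z^t$ by Proposition 2, using the algorithm's plan in round $t$. Then $z^{T+1}$ is the vector of final counts, so the regret is $\sum_t\mathbb E[J(z^t)-J(z^{t+1})]$.

Fix a round and condition on the past, including $z=z^t$. Let $\lambda$ be the smallest forecast taken in step 2. Charge $r_i(k)-\lambda$ for each unit $(i,k)$ removed from $z$, and $\lambda-r_i(k)$ for each unit added. The charges sum to $J(z^t)-J(z^{t+1})$, and each is at most one.

If (3) fails at a consumer's current count, her expected charge is at most 2 by (2). Such cases contribute at most $2NT\delta_0$ overall. Otherwise her removed units have nonpositive charges, because they lie beyond $b_i$, where $r_i(k)\le U_{n_i}(k)\le\lambda$.

It remains to consider a consumer satisfying (3) with $b_i>z_i$. Drop the index $i$, and put

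$$y=\min\{b,\,2z+\lceil H\rceil\}.$$

We have $\lambda\le U_n(y)$, and $(U_n(y)-r(k))^+$ is nondecreasing in $k$. If $m\le y-z$, her charge is therefore at most $m$ times the average of these terms over $z<k\le y$. By (3), this is at most

$$m\left[\frac{y-n}{y-z}\,w(n,y)+\min\Big\{1,\frac W{y-z}\Big\}\right].$$

If $m>y-z$, then $y<b$ and $m-1\ge H$, so the charge is at most $m(m-1)/H$.

Either $y=b$, or $y-z=z+\lceil H\rceil\ge\max\{y/2,n+1\}$. In both cases, (2) bounds the expected charge by

$$q\left[4w(n,y)+2\min\Big\{1,\frac W{n+1}\Big\}+\frac3H\right]+2\min\Big\{1,\frac Wh\Big\}. \tag{5}$$

The bracket is determined by the past. In expectation, we may thus replace $q$ by the indicator that the consumer is selected. She is selected at most once at each count $n$, and always

$$n<y\le L_i:=\min\{T,\ 2\max_tz_i^t+\lceil H\rceil\}.$$

Summing (5) over rounds and consumers gives at most

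$$4\sum_i\mathbb E[\Phi(L_i)]+4N\sum_{k=1}^T\min\{1,W/k\}+3KT/H.$$

By (2), at most $2K$ units are added per round in expectation. Hence $\sum_i\mathbb E[\max_tz_i^t]\le3KT$, and the average of $\mathbb E[L_i]$ is at most $7H+1$. Jensen's inequality gives (4). □

### B. Forecasting Complexity

A *question* consists of integers $0\le a<b$ and levels $0\le u<v$. It asks whether a consumer still yields $v$ at signal $b$, or has fallen to $u$ after signal $a$. Its two hypotheses are

$$\mathrm{High}=\{r\in\mathcal F:r(b)\ge v\},\qquad \mathrm{Low}=\{r\in\mathcal F:r(a+1)\le u\}.$$

The question is *open after $n$ signals* if there are finitely supported priors on High and Low under which the laws of the first $n$ responses have total variation distance less than $2/3$. Define

$$\Gamma(T)=\sup\ n\cdot\frac{b-a}{b}\cdot(v-u). \tag{6}$$

The supremum is over $1\le n\le b\le T$ and questions open after $n$ signals, with $\sup\emptyset=0$. Note that $\Gamma(T)\le T$. The three factors are the time spent in doubt, the fraction of rounds in which a Low consumer should be skipped, and the cost of skipping a High consumer instead.

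For convex $\mathcal F$, separation by a hyperplane shows that a question is open exactly when some High curve and some Low curve are within a fixed Euclidean distance (about $1.93$) on their first $n$ values. The next lemma handles arbitrary classes.

A *test* is a measurable function $\phi:\mathbb R^n\to[0,1]$. Write $P_x\phi=\mathbb E[\phi(x+\xi)]$ for standard Gaussian $\xi$, and $P_\pi\phi$ for its average over a prior $\pi$.

**Lemma 1.** *Let $\mathcal A,\mathcal B\subset\mathbb R^n$ be nonempty, $0<\delta\le1/6$, and $s=9\log(1/\delta)$. At least one of the following holds.*

*(i) A decision rule based on $x+\xi$ distinguishes $x\in\mathcal A$ from $x\in\mathcal B$, with error probability at most $\delta$ for every such $x$.*

*(ii) There are finitely supported priors $\pi_A$ on $\mathcal A/s$ and $\pi_B$ on $\mathcal B/s$ such that $P_{\pi_B}\phi\le2P_{\pi_A}\phi+\delta$ for every test $\phi$.*

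*Proof.* Suppose (ii) fails. Tests form a convex, weak-* compact set, on which $P_{\pi_B}\phi-2P_{\pi_A}\phi$ is continuous. This expression is affine in the test and in the pair of priors. The minimax theorem [19] therefore gives a single test with

$$\inf_{x\in\mathcal B}P_{x/s}\phi\ge2\alpha+\delta,\qquad \alpha:=\sup_{x\in\mathcal A}P_{x/s}\phi.$$

Put $\Lambda=\log(1/\delta)$, $\rho=\sqrt{2\Lambda}$ and $\sigma=\sqrt{s^2-1}\ge8\Lambda$. For standard Gaussian $Z$, define $p(y)=\mathbb E[\phi((y+\sigma Z)/s)]$. Then $\mathbb E[p(x+\xi)]=P_{x/s}\phi$. For any unit vector $e$,

$$\sigma|\partial_ep(y)|=\big|\mathbb E[\phi((y+\sigma Z)/s)\langle Z,e\rangle]\big|\le\rho\,p(y)+\mathbb E\big[|Z_1|1\{|Z_1|>\rho\}\big]\le\rho\,(p(y)+\delta).$$

Thus $\psi=\log(p+\delta)$ is $\kappa$-Lipschitz with $\kappa^2\le1/(32\Lambda)$. Write $\Psi=\psi(x+\xi)$. Gaussian concentration [20, Theorem 5.5] states that $\mathbb E[e^{t(\Psi-\mathbb E\Psi)}]\le e^{t^2\kappa^2/2}$ for all real $t$.

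For $x\in\mathcal A$, Jensen's inequality gives $\mathbb E\Psi\le\log(\alpha+\delta)$. For $x\in\mathcal B$, taking $t=1$ gives

$$\mathbb E\Psi\ge\log(2\alpha+2\delta)-\kappa^2/2\ge\log(\alpha+\delta)+1/2.$$

Thresholding $\Psi$ at $\log(\alpha+\delta)+1/4$ errs with probability at most $e^{-1/(32\kappa^2)}\le\delta$. □

We will use two consequences. Under (i), any priors on $\mathcal A$ and $\mathcal B$ give laws at total variation distance at least $1-2\delta\ge2/3$. Under (ii), the two laws are at distance at most $(1+\delta)/2<2/3$, because $P_{\pi_B}\phi-P_{\pi_A}\phi\le\min\{P_{\pi_A}\phi+\delta,\,1-P_{\pi_A}\phi\}$.

### C. Main Result

**Theorem 1.** *Let $\mathcal F$ be any fatigue class. Put $\Gamma_+=\max\{1,\Gamma(T)\}$ and $\ell=\log(eT/\Gamma_+)$. For $K\le2N/3$,*

$$c\,\frac{K\Gamma(T)-16T}{\ell}\ \le\ \max_{T'\le T}R(N,K,T')\ \le\ CN\Gamma_+\ell^3. \tag{7}$$

*The upper bound holds for every $K\le N$ and is attained by Algorithm 2.*

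*Proof. Upper bound.* Let $\tau=\lceil\Gamma_+\rceil$ and $\varepsilon=\tau/T$. If $\varepsilon>1/4$, the trivial bound $NT$ suffices. Otherwise, set $\delta=\varepsilon^6$ and $s=9\log(1/\delta)$.

Consider all tuples $(n,a,b,u,v)$ in which $n\le a<b\le T$ are positive multiples of $\tau$, the levels $0\le u<v\le1$ are multiples of $\varepsilon$, and

$$n\,\frac{b-a}{b}\,(v-u)>s\tau. \tag{8}$$

There are at most $\varepsilon^{-5}$ tuples. For each one, apply Lemma 1 to the first $n$ values of the High and Low curves. Since $\mathcal F$ is closed under scaling, alternative (ii) would make the question $(a,b,u/s,v/s)$ open after $n$ signals. This contradicts (6) and (8). So some rule decides between High and Low with error at most $\delta$. If High is empty, use the rule that always answers Low. For any $r\in\mathcal F$, with probability at least $1-\varepsilon$ no rule errs. We work on this event.

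Define $U_n(b)$ as the smallest $v$ among tuples $(n',a',b',u,v)$ with $n'\le n$ and $b'\le b$ whose rule answers Low. Set $U_n(b)=1$ if there is none. This is nonincreasing in $b$. An answer of Low implies $r(b)\le r(b')<v$, so $U_n(b)\ge r(b)$.

Now let $\tau\le n<k\le b-4\tau$. Round $n$ and $b$ down to multiples $n',b'$ of $\tau$, and round $k$ up to a multiple $a'$. Then $n'\ge n/2$ and $b'-a'\ge(b-k)/2$. Round $r(k)$ up to a multiple $u$ of $\varepsilon$. Let $v$ be the least multiple of $\varepsilon$ for which $(n',a',b',u,v)$ satisfies (8). If $v\le1$, the corresponding rule answers Low, since $r(a'+1)\le u$. So, whether or not $v\le1$,

$$U_n(b)\le v\le r(k)+2\varepsilon+\frac{4s\tau b}{n(b-k)}.$$

Sum over $k$, bounding each of the last $4\tau$ terms by one. For $n\ge\tau$ this gives

$$\sum_{k=n+1}^b(U_n(b)-r(k))^+\le\frac{Wb}{n},\qquad W:=6\tau+4s\tau\log(1/\varepsilon).$$

The sum is also at most $b-n$ for every $n$. Hence (3) holds with $\delta_0=\varepsilon$, $w(0,b)=1$ and $w(n,b)=\min\{1,W/n\}$.

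Since $\sum_{k\le T}\min\{1,W/k\}\le W(1+\log(1/\varepsilon))$, we may take $\Phi\equiv1+W(1+\log(1/\varepsilon))$. Proposition 3 gives regret $O(N\tau\log^3(1/\varepsilon))$ at every horizon $T'\le T$.

*Lower bound.* We may assume $K\Gamma(T)>16T$, so $K>16$. Choose a question $(a,b,u,v)$, open after $n$ signals, whose value in (6) exceeds $\Gamma(T)/2$. With $\eta=(b-a)/b$, we then have $\eta>8/K$ and $\eta\ge\Gamma_+/(2T)$.

Apply Lemma 1 with $\mathcal A$ from High, $\mathcal B$ from Low, and $\delta=\Gamma_+/(72T)\le\eta/36$. Then $s=O(\ell)$. Openness rules out (i), so (ii) supplies priors on $\mathrm{High}/s$ and $\mathrm{Low}/s$. Both sets lie in $\mathcal F$.

Use horizon $b$, and let $M=\lfloor\eta K/8\rfloor\ge\eta K/16$. Make $K+M\le9K/8\le N$ consumers *active*, and give the others the zero curve. Independently, each active consumer is High or Low with probability $1/2$ and draws her curve from the corresponding prior.

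Fix any policy. In each round $t\le n$, at least $M$ active consumers are skipped. *Flag* the $M$ with the smallest indices. Given the other consumers' data and the policy's random seed, whether $i$ is flagged depends only on her first $n$ responses. So (ii) gives

$$\mathbb P(i\text{ flagged and Low})\le2\,\mathbb P(i\text{ flagged and High})+\delta/2.$$

Summing over active consumers,

$$M\le3\,\mathbb E[\text{number of flagged High consumers}]+(K+M)\delta/2.$$

The last term is at most $\eta K/64\le M/4$. The total number $X$ of flags on High consumers in the first $n$ rounds therefore satisfies $\mathbb E[X]\ge Mn/4$. Also $X\le Mn$.

Let $S$ be the set of High consumers. Hoeffding's inequality gives $\mathbb P(|S|>7K/8)\le e^{-25K/144}<1/8$. When $|S|\le7K/8$, we have $(K-|S|)(b-a)\ge Mb\ge Ma$, and hence

$$(K+M-|S|)\,a\le(K-|S|)\,b.$$

On this event Proposition 1 applies with levels $u/s$ and $v/s$, and the loss is at least $(v-u)X/s$. The loss is nonnegative otherwise. The expected regret is thus at least

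$$\frac{v-u}{s}\Big(\frac{Mn}4-\frac{Mn}8\Big)\ge\frac{K\Gamma(T)}{256\,s}.\qquad\square$$

**Corollary 1.** *A fatigue class has $R(N,K,T)=o(T)$ for every fixed $N$ and $K$ if and only if $\Gamma(T)=o(T)$. In that case $R(N,K,T)/(NT)\to0$ uniformly in $N$ and $K$.*

*Proof.* Sufficiency and uniformity follow from (7), since $x\log^3(e/x)\to0$ as $x\to0$. Conversely, suppose $\Gamma(T)\ge\epsilon T$ for infinitely many $T$. Fix $K\ge32/\epsilon$ and $N=2K$. For each such $T$, some $T'\le T$ has $R(N,K,T')\ge c_\epsilon T\ge c_\epsilon T'$, with $c_\epsilon>0$. These $T'$ tend to infinity because $R(N,K,T')\le KT'$. □

## V. Rates for Specific Discount Functions

The two discounts considered in [1] are $1/k$ and $\beta^k$. We now let their parameters be unknown and vary across consumers. For weights $\mu_j\ge0$ with sum at most one, define

$$\mathcal P_d=\Big\{\sum_{j=1}^d\mu_jk^{-\alpha_j}:\alpha_j\ge0\Big\},\qquad \mathcal E_d=\Big\{\sum_{j=1}^d\mu_j\beta_j^{k-1}:0<\beta_j\le1\Big\}.$$

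Let $\mathcal E_\infty$ consist of the curves $\int_0^1\beta^{k-1}d\nu(\beta)$, where $\nu$ is a nonnegative measure of mass at most one. These are the completely monotone curves.

To obtain the dependence on $N$ and $K$ down to $K=2$, we need a second lower bound and an extrapolation inequality.

**Proposition 4.** *Let $2\le K\le2N/3$ and $1\le n\le H-1$. Suppose $f,g\in\mathcal F$ satisfy*

$$\sum_{k\le n}(f(k)-g(k))^2\le\frac1{100},\qquad \Delta:=f(T)-g(\lfloor H/2\rfloor+1)>0.$$

*Then $R(N,K,T)\ge Nn\Delta/5400$.*

*Proof.* Independently give each consumer curve $f$ with probability $K/(60N)$, and curve $g$ otherwise. Let $S$ be the set with curve $f$. Put $t_0=\lfloor5N(n+1)/(6K)\rfloor$. Then $t_0\le T$ and $t_0-n\ge Nn/(6K)$.

Let $E_i$ be the event that $i$ receives at most $n$ signals in the first $t_0$ rounds. Counting signals gives $\sum_i\mathbb P(E_i)\ge N/6$. The event $E_i$ depends on her curve only through her first $n$ responses. Their two possible laws are within total variation distance $1/20$, by Pinsker's inequality. Hence $\mathbb P(E_i\mid i\in S)\ge\mathbb P(E_i)-1/20$. Markov's inequality gives

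$$\mathbb P(|S|>K/2\mid i\in S)\le\frac{K/60}{\lfloor K/2\rfloor}\le\frac1{20}.$$

When $|S|\le K/2$, Proposition 1 applies because $N\lfloor H/2\rfloor\le KT/2$. The expected regret is therefore at least

$$\Delta(t_0-n)\sum_i\mathbb P(i\in S,\,E_i,\,|S|\le K/2)\ge\Delta\cdot\frac{Nn}{6K}\cdot\frac K{60}\Big(\frac16-\frac1{10}\Big).\qquad\square$$

**Lemma 2.** *Let $F(x)=\sum_{l=1}^pa_le^{-\theta_lx}$ with real $a_l$ and $\theta_l\ge0$. For $x_1<\cdots<x_p<x$,*

$$|F(x)|\le\sum_{j=1}^p|F(x_j)|\prod_{l\ne j}\frac{x-x_l}{|x_j-x_l|}.$$

*Proof.* We may take the $\theta_l$ distinct. Let $D(y)=\det[e^{-\theta_ly_j}]$, and let $V(y)$ be the Vandermonde determinant. The Harish-Chandra–Itzykson–Zuber formula [21] states that $D(y)/V(y)$ is a nonzero constant, depending only on $\theta$, times the Haar integral

$$\int_{U(p)}\exp\big(-\operatorname{tr}(\operatorname{diag}(\theta)\,Q\operatorname{diag}(y)\,Q^*)\big)\,dQ.$$

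This integral is positive and nonincreasing in each $y_j$. By Cramer's rule, $F(x)$ is a linear combination of the $F(x_j)$. The $j$th coefficient is the ratio by which $D(x_1,\ldots,x_p)$ changes when $x_j$ is replaced by $x$. Its absolute value is thus at most that of the corresponding ratio for $V$. □

**Theorem 2.** *Let $2\le K\le2N/3$ and $H\ge\max\{H_0,\log^2T\}$. The constants $H_0,c,C$ depend only on $d$ in (i) and (ii), and are universal otherwise. Then $R=R(N,K,T)$ satisfies:*

*(i) For $\mathcal P_d$: $\ cN\sqrt H\le R\le CN\sqrt{H\log T}$.*

*(ii) For $\mathcal E_d$: $\ cNH^{1-1/(4d-1)}\le R\le CNH^{1-1/(4d-1)}(\log T)^{1/(4d-1)}$.*

*(iii) For $\mathcal E_\infty$: $\ cNH/\log H\le R\le CNH/\log H$.*

*(iv) For all convex curves: $\ cNH\le R\le NH$.*

*Proof. Upper bounds.* Part (iv) is trivial. For the others, we construct estimates with $|\hat r_n(k)-r(k)|\le e(n,k)$ for all $n<k\le T$, with probability at least $1-1/T$, where $e$ is nondecreasing in $k$. Let $U_n(b)$ be $\min_{n<k\le b}(\hat r_n(k)+e(n,k))$, clipped to $[0,1]$. Then (3) holds with $W=0$ and $w=\min\{1,2e\}$. For counts $n$ too small for the constructions below, use $U_n\equiv1$ and $w=1$.

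For (i) and (ii), grid the weights and the parameters $2^{-\alpha_j}$ or $\beta_j$. This gives at most $T^C$ members of the class that approximate every member within $1/T$ on $\{1,\ldots,T\}$. Let $r^\circ$ approximate $r$, and let $\hat r_n$ be the least-squares fit over the grid. On the first $n$ coordinates,

$$\|\hat r_n-r\|^2\le\|r^\circ-r\|^2+2\langle\xi,\hat r_n-r^\circ\rangle.$$

By a union bound over the grid and $n$, the inner product is at most $C\sqrt{\log T}\,\|\hat r_n-r^\circ\|$ with the required probability. Thus $\|\hat r_n-r\|^2\le C\log T$.

Let $p=2d$, $n\ge2p$ and $m=\lfloor n/(2p)\rfloor$. The last $pm$ observed indices split into $m$ arithmetic progressions of length $p$ and step $m$. On one of them, $|\hat r_n-r|\le C\sqrt{\log T/n}$ at every point. Apply Lemma 2 there, in the variable $\log k$ for (i) and $k$ for (ii). We obtain, respectively,

$$e(n,k)=C\sqrt{\frac{\log T}n}\,\log^{p-1}\frac{2k}n,\qquad e(n,k)=C\sqrt{\frac{\log T}n}\,\Big(\frac kn\Big)^{p-1}.$$

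Summing $w$ over $n$, we may take $\Phi(L)=C+C\sqrt{L\log T}$ and $\Phi(L)=C+C(L^{4d-2}\log T)^{1/(4d-1)}$. Proposition 3 gives the claims.

For (iii), let $D=\lfloor(\log H)/16\rfloor\ge2$, $n\ge D$ and $m=\lfloor n/D\rfloor$. The block means

$$B_j=\frac1m\sum_{l=1}^mr(jm+l)=\int_0^1x^j\,d\nu'(x)$$

are the moments of a nonnegative measure $\nu'$ of mass at most one, by the substitution $x=\beta^m$. With the required probability, their empirical versions for $j<D$ are all accurate to $C\sqrt{D\log T/n}$.

For $k>n$, put $q=\lfloor k/m\rfloor-1$, so that $D-1\le q\le2Dk/n$. Then $B_q\ge r(k)\ge B_{q+2}$, and $B_q-B_{q+2}\le2/(q+1)\le2/D$.

We estimate $B_q$ through the standard Chebyshev approximation of a monomial [22]. Let $Q_j$ be the Chebyshev polynomials and $Z=\mathrm{Binomial}(2q,1/2)-q$. Substituting $x=\cos^2(\theta/2)$ shows that $x^q=\mathbb E[Q_{|Z|}(2x-1)]$. Dropping the terms with $|Z|\ge D$ changes this by at most $2e^{-D^2/q}$ on $[0,1]$. By the Chebyshev recurrence, the absolute coefficients of the remaining polynomial sum to at most $7^D$. Replacing each $x^j$ in it by the empirical $B_j$ gives

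$$e(n,k)=2e^{-Dn/(2k)}+\frac2D+C\,7^D\sqrt{\frac{D\log T}n}.$$

So we may take $\Phi(L)=D+CL/D+C7^D\sqrt{DL\log T}$. Since $7^D\le H^{1/8}$ and $\log T\le\sqrt H$, we have $\Phi(7H+1)=O(H/\log H)$.

*Lower bounds.* We apply Proposition 4. For (i), take $f\equiv1/(10\sqrt H)$, $g\equiv0$ and $n=\lfloor H\rfloor-1$. For (iv), take $g(k)=(1-2k/H)^+$, $f=\max\{g,1/2\}$ and $n=\lfloor H/4\rfloor$.

For (ii) and (iii), let $p\ge1$ and $P=p-1$. For $0\le j\le P$, put

$$\theta_j=1+j^2,\qquad a_j=\prod_{l\ne j}\frac{\theta_l}{\theta_l-\theta_j}.$$

The sign of $a_j$ is $(-1)^j$. We have $\prod_l\theta_l\le4(P!)^2$, because $\prod_{l\ge1}(1+l^{-2})=\sinh(\pi)/\pi<4$. The product $\prod_{l\ne j}|l^2-j^2|$ equals $(P!)^2$ for $j=0$ and $(P-j)!(P+j)!/2$ otherwise, so it is at least $(P!)^2/2$. Hence $|a_j|\le8/(1+j^2)$ and $\sum_j|a_j|\le17$.

With $x=16(k-1)/H$, define

$$f(k)=\frac1{18}\Big(1+\sum_{j\text{ odd}}|a_j|e^{-\theta_jx}\Big),\qquad g(k)=\frac1{18}\sum_{j\text{ even}}|a_j|e^{-\theta_jx}.$$

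Then $\Delta\ge1/18-e^{-4}>1/36$. Moreover, $18(f-g)$ is the error at $\theta=0$ of the polynomial interpolating $\theta\mapsto e^{-\theta x}$ at the nodes $\theta_j$. The remainder formula bounds this error by $x^p\prod_j\theta_j/p!\le4(px)^p$. Therefore

$$\sum_{k\le n}(f(k)-g(k))^2\le n\,(16pn/H)^{2p}. \tag{9}$$

For (ii), take $p=2d-1$, so that $f,g\in\mathcal E_d$, and take $n=\lfloor cH^{2p/(2p+1)}\rfloor$ with $c$ small. For (iii), take $p=\lceil\log H\rceil$ and $n=\lfloor H/(48p)\rfloor$. In both cases (9) is at most $1/100$. □

**Remark 1.** *Each lower bound uses only two curves, which may be revealed to the aggregator. Clustering consumers, as proposed in [1], therefore cannot improve these worst-case rates once there are two clusters of unknown membership.*

**Remark 2.** *Proposition 3 allows a different forecaster for each consumer. If $r_i=\mu_if_i$ with $f_i$ known, least squares estimates every future mean with standard deviation at most $1/\sqrt n$. Algorithm 2 then has regret $O(N+\sqrt{NKT\log T})$ for all $K$ and all known discounts. This gives a guarantee, under our noise model, for the case $K>1$ left open in [1].*

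## VI. Conclusion

When many consumers are signaled together, the cost of unknown fatigue is the cost of forecasting it. The complexity $\Gamma$ decides which scale-closed classes are learnable in Gaussian noise. Already at $K=2$, power laws, exponentials and their mixtures have different regret rates.

For general classes, Theorem 1 leaves a factor $N/K$ between its bounds, maximizes over horizons, and gives no lower bound when $K\Gamma(T)\le16T$. Some restriction on $K$ is necessary, since every class is learnable at $K=1$. Theorem 2 removes all three limitations for the classes it treats. Closing these gaps in general remains open, as does the case of a single unknown fatigue shape shared by all consumers.

## References

[1] D. Kalathil and R. Rajagopal, "Online learning for demand response," *Allerton Conference*, 2015.

[2] H. Heidari, M. Kearns, and A. Roth, "Tight policy regret bounds for improving and decaying bandits," *IJCAI*, 2016.

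[3] N. Levine, K. Crammer, and S. Mannor, "Rotting bandits," *NeurIPS*, 2017.

[4] J. Seznec, A. Locatelli, A. Carpentier, A. Lazaric, and M. Valko, "Rotting bandits are not harder than stochastic ones," *AISTATS*, 2019.

[5] J. Seznec, P. Ménard, A. Lazaric, and M. Valko, "A single algorithm for both restless and rested rotting bandits," *AISTATS*, 2020.

[6] G. Genalti et al., "Bridging rested and restless bandits with graph-triggering: Rising and rotting," *JMLR*, vol. 27, 2026.

[7] D. Simchi-Levi, Z. Zheng, and F. Zhu, "Offline planning and online learning under recovering rewards," arXiv:2106.14813.

[8] K. B. Adams, J. J. Boutilier, Q. He, and Y. Mintz, "Finite-time guarantees for multi-agent combinatorial bandits with nonstationary rewards," arXiv:2508.20923.

[9] S. Song, Y. Yoon, S. Wang, W. Chen, and J. Ok, "Combinatorial rising bandits," arXiv:2412.00798.

[10] A. M. Metelli, F. Trovò, M. Pirola, and M. Restelli, "Stochastic rising bandits," *ICML*, 2022.

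[11] S. Hanneke and K. Wang, "A complete characterization of learnability for stochastic noisy bandits," *ALT*, 2025.

[12] S. Jasin and S. Kumar, "A re-solving heuristic with bounded revenue loss for network revenue management with customer choice," *Mathematics of Operations Research*, vol. 37, 2012.

[13] A. Vera and S. Banerjee, "The Bayesian prophet: A low-regret framework for online decision making," *Management Science*, vol. 67, 2021.

[14] D. L. Donoho and R. C. Liu, "Geometrizing rates of convergence, II," *Annals of Statistics*, vol. 19, 1991.

[15] H. Salman et al., "Provably robust deep learning via adversarially trained smoothed classifiers," *NeurIPS*, 2019.

[16] A. Nagda and A. S. Wein, "From weak to strong testing in Gaussian models," arXiv:2609.36050.

[17] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Annals of Statistics*, vol. 47, 2019.

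[18] A. Srinivasan, "Distributions on level-sets with applications to approximation algorithms," *FOCS*, 2001.

[19] K. Fan, "Minimax theorems," *Proceedings of the National Academy of Sciences*, vol. 39, 1953.

[20] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[21] C. Itzykson and J.-B. Zuber, "The planar approximation. II," *Journal of Mathematical Physics*, vol. 21, 1980.

[22] S. Sachdeva and N. K. Vishnoi, "Faster algorithms via approximation theory," *Foundations and Trends in Theoretical Computer Science*, vol. 9, 2014.
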